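# The Square-Root Price of Temporal Consistency in Evolving Subgraph Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jie, Wang, Chen, Li and Wu detect an evolving subgraph by optimizing relaxed scan statistics, one per snapshot, tied together by a quadratic penalty of weight $\lambda$. We ask how the approximability of this objective depends on $\lambda$. Ignoring the penalty gives ratio $O(1+\lambda)$. On a fixed network, we give a deterministic polynomial-time algorithm with ratio $O(1+\sqrt\lambda)$ that does not enlarge the subgraphs. The square root is optimal in two senses. Under the planted clique conjecture, ratio $\lambda^{1/2-\epsilon}$ is unattainable even on binary trees. Unconditionally, every generic method that uses polynomially many head and tail projections has ratio $\Omega(\sqrt\lambda)$. For fixed $\lambda$, we obtain ratio $O(\log^2(2+\lambda))$ in nearly-linear time.

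**Index Terms:** subgraph detection, temporal networks, approximation algorithms, head projection

## I. Introduction

Contamination in a water system and congestion on a road map are events that move through a network whose edges stay the same. To track such events, Jie et al. [1] score each snapshot with a relaxed elevated mean scan (EMS) statistic and charge for changes between snapshots. With the sign reversed, their problem is to maximize

$$
\Phi(x)=\sum_{k=1}^K\left(\frac{\langle c^k,x^k\rangle^2}{\langle \mathbf 1,x^k\rangle}-\frac12\|x^k\|^2\right)-\lambda\sum_{k=1}^{K-1}\|x^{k+1}-x^k\|^2. \tag{1}
$$

Here $c^k\in\mathbb R^N$ holds the node features at time $k$, and the support of $x^k\in[0,1]^N$ must obey a topological constraint such as connectivity.

Their algorithm, GBGP, comes with a bound on the distance to a target vector under weak restricted strong convexity. That bound does not compare objective values, and its hypothesis can fail for (1) even with normalized features. For $K=1$ and $c=(1,0)$, the second derivative of $-\Phi$ at $(\epsilon,\epsilon)$ along $(1,-1)/\sqrt2$ is $1-1/(2\epsilon)$, which is negative for $\epsilon<1/2$.

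We therefore ask: *how much harder does temporal consistency make the problem?* One can treat the snapshots separately and divide the result by $1+4\lambda$, which loses a factor $O(1+\lambda)$. We know of no better guarantee for (1), and of no lower bound in terms of $\lambda$. This paper makes three contributions.

- **A multiscale algorithm.** We obtain ratio $O(1+\sqrt\lambda)$ for arbitrary real features and any constraint with a constant-factor head projection. More projections buy a better ratio.
- **Matching lower bounds.** The exponent $1/2$ is optimal for connected subgraphs under the planted clique conjecture. For generic methods, we determine the trade-off between projections and ratio up to constants, down to ratio $\log^2\lambda$.
- **The role of a fixed network.** For constant $\lambda$, the ratio drops to $O(\log^2(2+\lambda))$ in nearly-linear time. If the edges may change, a loss of $\lambda$ is conditionally unavoidable.

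## II. Methodology

### A. Problem Formulation

Let $\mathbb M$ be a family of subsets of $[N]$, the same at all times. The main example is $\mathbb M(\mathbb G,s)$, the connected sets of at most $s$ nodes in a connected graph $\mathbb G=(\mathbb V,\mathbb E)$. A set is *admissible* if it lies in a member of $\mathbb M$. We assume that singletons are admissible.

Call $x$ *feasible* if each $x^k\in[0,1]^N$ has admissible support, and let $\mathrm{OPT}$ be the maximum of $\Phi$ over feasible $x$. Requiring the supports to belong to $\mathbb M$, as in [1], gives the same supremum, because missing entries can be made arbitrarily small and positive.

Write $\Phi(x)=\sum_kE_k(x^k)-Q(x)$, where $Q$ collects the two quadratic terms, $E_k(0)=0$, and

$$
E_k(z)=\frac{\langle c^k,z\rangle^2}{\langle\mathbf 1,z\rangle}=\max_{t\in\mathbb R}\sum_i(2tc^k_i-t^2)z_i. \tag{2}
$$

Thus $E_k$ is nonnegative, positively homogeneous and subadditive on $z\ge0$.

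### B. Head Projection on $\mathbb M$

A head projection maps $y\in\mathbb R^N$ to a set $H(y)\in\mathbb M$ with

$$\|y_{H(y)}\|\ge c_H\max_{S\in\mathbb M}\|y_S\|.$$

It is *exact* if $c_H=1$. An exact head projection also minimizes $\|y-y_S\|$, so it is an exact tail projection too.

### C. Algorithm Details

Let $D=2^L$ be the largest power of two not exceeding $\min\{K,\max\{1,\sqrt\lambda\}\}$. For $0\le\ell\le L$, let $\mathcal D_\ell$ partition $[K]$ into $\lfloor K/2^\ell\rfloor$ consecutive intervals of length $2^\ell$, the last of which absorbs the remainder. Lengths lie in $[2^\ell,2^{\ell+1})$, the partitions are nested, and each interval has at most three children.

Set $\beta_\ell=\lambda2^{-\ell}$ for $\ell<L$, and $\beta_L=2^L$. Each $I\in\mathcal D_\ell$ carries a static objective

$$
\Psi_I(z)=\sum_{k\in I}E_k(z)-\beta_\ell\|z\|^2 .
$$

Let $A_I$ be its maximum over $z\in[0,1]^N$ with admissible support, and let $A_\ell=\sum_{I\in\mathcal D_\ell}A_I$.

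The *profile* of node $i$ on $I$ is $c_i^I=(c_i^k)_{k\in I}\in\mathbb R^m$, where $m=|I|$. We search over a set $U_I$ of unit directions, obtained by normalizing the nonzero vectors in one of two lists.

- **List (a), with an integer parameter $q\ge1$:** all sums of $q$ profiles, with repetition allowed, together with a 4-wise independent family of $O(m^2)$ vectors in $\{\pm1\}^m$ [2] and their negatives.
- **List (b):** the $2^{O(m)}$ integer vectors of $\ell_1$-norm at most $2m$.

The algorithm has three steps.

- **Step 1: form candidates.** For each $I\in\mathcal D_\ell$ and $u\in U_I$, put $\rho_0=\max_i\langle u,c_i^I\rangle$, and skip $u$ if $\rho_0\le0$. For $\rho=2^{-j}\rho_0$ with $0\le j\le\lceil\log_2N\rceil$, compute
$$W=\{i:\langle u,c_i^I\rangle\ge\rho\},\qquad T=H(\mathbf 1_W)\cap W,\qquad z=\min\Big\{1,\frac{\rho^2}{2\beta_\ell}\Big\}\mathbf 1_T .$$
Let $z_I$ maximize $\Psi_I$ among these candidates and $0$.
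- **Step 2: fade in and out.** Put $\phi_I(k)=(1-\mathrm{dist}(k,I)/2^\ell)_+$. For each level $\ell$ and each residue modulo 3, form $x^k=\frac1{10}\sum_I\phi_I(k)z_I$, summing over the intervals of $\mathcal D_\ell$ whose position has that residue.
- **Step 3: select a scale.** Return the best of these $3(L+1)$ solutions.

## III. Theoretical Analysis

**Definition 1.** An algorithm has *ratio* $\alpha$ if it returns a feasible $x$ with $\Phi(x)\ge\mathrm{OPT}/\alpha$, with probability at least $2/3$ if it is randomized. It is *generic* if it accesses $\mathbb M$ only through head and tail projections. Both GBGP and our algorithm are generic.

**Theorem 1.** *Let the features and $\lambda\ge0$ be arbitrary.*

*(a) With list (a), the algorithm uses $O(K(N^q+D^2)\log 2N)$ head projections and has ratio*
$$O\big(c_H^{-2}(\log^2 2D+D/q)\big).$$
*For $q=1$, this is $O(c_H^{-2}\min\{K,1+\sqrt\lambda\})$.*

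*(b) With list (b), it uses $2^{O(D)}K\log 2N$ head projections and has ratio $O(c_H^{-2}\log^2 2D)$.*

The *planted clique conjecture* says that for each fixed $\delta\in(0,1/2)$, no randomized polynomial-time test has constant advantage in distinguishing $G(n,1/2)$ from the same graph with a random planted clique of size $\lceil n^{1/2-\delta}\rceil$.

**Theorem 2.** *Assume the planted clique conjecture and fix $\epsilon>0$. With $\lambda\ge 1$ part of the input, no randomized polynomial-time algorithm has ratio $O(\lambda^{1/2-\epsilon})$ for $\mathbb M(\mathbb G,s)$. This holds even when $\mathbb G$ is a binary tree and all features lie in $\{-1,0,1\}$.*

**Theorem 3.** *There is a constant $c_0>0$ such that the following holds for all large $\lambda$ and all integers $1\le q\le\sqrt\lambda/\log^2\lambda$. There are features, with $K\le\sqrt\lambda$ and $N\ge K$, on which no generic algorithm making $N^q$ exact projections has ratio $c_0\sqrt\lambda/q$ for every $\mathbb M$. The algorithm may be randomized and may use unlimited computation.*

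In this range of $q$, the best generic ratio with $(NK)^{O(q)}$ projections is therefore $\Theta(\sqrt\lambda/q)$. The proofs are in the Appendix.

## IV. Example Applications

### A. Connected Subgraphs of a Fixed Network

The head algorithm of Hegde, Indyk and Schmidt [3] runs in time $O(|\mathbb E|\log^3N)$. It returns a connected set of at most $2s+1$ nodes with at least $1/14$ of the best squared norm over $\mathbb M(\mathbb G,s)$.

A closed tour around a spanning tree of that set has at most $4s$ steps. Hence four connected sets of at most $s$ nodes cover it, and the heaviest is a head projection with $c_H^2=1/56$. Theorem 1 now gives the following.

**Corollary 1.** *For $\mathbb M(\mathbb G,s)$, ratio $O(1+\sqrt\lambda)$ is attainable in deterministic polynomial time. Ratio $O(\log^2(2+\lambda))$ is attainable in time $2^{O(1+\sqrt\lambda)}K|\mathbb E|\log^4N$.*

### B. Networks Whose Edges Change

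The temporal datasets of [1] have fixed edges, but its formulation permits a different constraint $\mathbb M(\mathbb G^k,s)$ at each time. In that case, treating the snapshots separately is optimal up to a constant. We use Almost-ETH [4], the hypothesis that 3SAT has no $O(2^{n^{1-\gamma}})$-time algorithm for any $\gamma>0$.

**Proposition 1.** *Assume Almost-ETH and fix $\lambda\ge1$. With time-dependent graphs, no deterministic polynomial-time algorithm has ratio $\lambda$. This holds even for $K=2$, two forests, and all features equal to $1$.*

## V. Related Work

*a) Subgraph Detection.* Problem (1) is from [1], which builds on the single-network method of Chen and Zhou [5]. Heavy temporal subgraphs [6] and segmentations into dense subgraphs [7] use other objectives, with no quadratic coupling.

*b) Structured Sparse Optimization.* For convex objectives, relaxing the sparsity by a factor linear in the condition number suffices [8], and no smaller power does under a small-set expansion hypothesis [9]. For $K\ge2$, the form $Q$ has condition number $\Theta(1+\lambda)$. Our objective is nonconvex, we do not relax the size, and we lose only the square root of this number.

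*c) Sources of the Techniques.* Our static problem is a constrained, weak-type relative of the $2\to4$ norm, whose approximation is studied by Hopkins and Tiegel [10]. Trying data vectors as directions [11] and searching a net [12] are familiar from sparse PCA. Averaging $q$ profiles is Maurey's empirical method. Decompositions by local minima appear in multilevel methods for obstacle problems [13]. Amplifying planted clique gaps by products is in the spirit of [14], and hiding one good set from an oracle is a standard lower-bound strategy.

## VI. Conclusion and Future Work

On a fixed network, temporal consistency costs a factor $\sqrt\lambda$ in the approximability of (1). The results are worst-case, the constants are large, and we have run no experiments. The families in Theorem 3 are abstract rather than connectivity constraints, and Theorem 2 needs signed features and a growing $\lambda$. We leave open the best ratio for nonnegative features, whether the $\log^2$ term is necessary, and the network-of-networks objective of [1].

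## Appendix: Proofs

### A. Theorem 1

**Lemma 1.** *The output $x$ is feasible, and $\Phi(x)\ge\frac1{30}\max_\ell\sum_{I\in\mathcal D_\ell}\Psi_I(z_I)$.*

*Proof.* For $I\in\mathcal D_\ell$, we claim that

$$\tfrac12\sum_k\phi_I(k)^2+\lambda\sum_k(\phi_I(k+1)-\phi_I(k))^2\le10\beta_\ell .$$

The left side is at most $2^{\ell+1}+2\lambda2^{-\ell}$. If $\ell<L$, the claim follows from $4^\ell\le\lambda$. If $\ell=L$ and $K\ge2^{L+1}$, it follows from $\lambda<4^{L+1}$. In the remaining case, $I=[K]$ and $\phi_I\equiv1$, so the left side is $K/2\le\beta_L$.

Each $\phi_I$ vanishes outside $I$ and its two neighbors. Within one residue class, these functions therefore have disjoint supports, so the solution is feasible. Since $\|y-y'\|^2\le\|y\|^2+\|y'\|^2$ for $y,y'\ge0$, its cost $Q$ is at most $\frac1{100}\sum_I10\beta_\ell\|z_I\|^2$.

Dropping the nonnegative scores outside the selected intervals gives $\Phi\ge\frac1{10}\sum_I\Psi_I(z_I)$. Now average over the three residues. ∎

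**Lemma 2.** $\mathrm{OPT}\le12\big(\sum_{\ell=0}^L\sqrt{A_\ell}\big)^2$.

*Proof.* Fix a feasible $x$. Let $\underline x_I=\min_{k\in I}x^k$ coordinatewise, and let $I^+$ denote the parent of $I$. Put $a_I=\underline x_I$ on level $L$, and $a_I=\underline x_I-\underline x_{I^+}$ on the other levels. Then $0\le a_I\le x^k$ for $k\in I$, so $a_I$ has admissible support. Telescoping gives

$$x^k=\sum_{I\ni k}a_I. \tag{3}$$

Let $\Delta_k=\|x^{k+1}-x^k\|$, with $\Delta_K=0$. Below level $L$, each coordinate of $a_I$ is at most the total variation of that coordinate of $x$ on $I^+$. By the triangle inequality,

$$\|a_I\|\le\sum_{k:\,k,k+1\in I^+}\Delta_k. \tag{4}$$

A parent has length less than $2^{\ell+2}$ and at most three children. Cauchy–Schwarz therefore gives

$$\beta_\ell\sum_{I\in\mathcal D_\ell}\|a_I\|^2\le12Q(x)\qquad(\ell<L).$$

The same bound holds on level $L$, because there $2^L\|a_I\|^2\le\sum_{k\in I}\|x^k\|^2$.

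Take positive weights $\omega_\ell$ that sum to $1$. By (3), subadditivity and homogeneity,

$$
\Phi(x)\le\sum_\ell\sum_{I\in\mathcal D_\ell}\Big(\sum_{k\in I}E_k(a_I)-\frac{\omega_\ell\beta_\ell}{12}\|a_I\|^2\Big)
=\sum_\ell\frac{12}{\omega_\ell}\sum_{I\in\mathcal D_\ell}\Psi_I\Big(\frac{\omega_\ell a_I}{12}\Big)\le12\sum_\ell\frac{A_\ell}{\omega_\ell}.
$$

Taking the infimum over the weights proves the lemma. ∎

For the next two lemmas, fix $I\in\mathcal D_\ell$ and write $c_i=c_i^I$ and $\beta=\beta_\ell$. Define

$$h(r)=\max_{0\le a\le1}(ar-\beta a^2).$$

This function is convex, nondecreasing, zero for $r\le0$, and at most $r^2/(4\beta)$. For $r\ge0$ and $\gamma\ge1$,

$$\gamma h(r)\le h(\gamma r)\le\gamma^2h(r). \tag{5}$$

The first inequality is convexity. The second follows by replacing $a$ with $a/\gamma$. For a unit vector $u$, let

$$P(u)=\max\{|T|\,h(\rho^2):\ \rho>0,\ T\text{ admissible},\ \langle u,c_i\rangle\ge\rho\text{ for all }i\in T\}.$$

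**Lemma 3.**

*(i) $A_I\le64\max_{\|u\|=1}P(u)$.*

*(ii) If $\langle u,c_i\rangle$ has mean $r>0$ over an admissible set $S$, then $P(u)\ge|S|h(r^2)/64$.*

*(iii) $\Psi_I(z_I)\ge c_H^2P(u)/16$ for every $u\in U_I$.*

*Proof.* Write $v_i=\langle u,c_i\rangle$. For admissible $S$ and $r>0$, we first show that

$$\sum_{i\in S}h(2rv_i-r^2)\le64P(u). \tag{6}$$

Only nodes with $v_i\ge r/2$ contribute. Group them by $v_i\in[\sigma_j,2\sigma_j)$, where $\sigma_j=2^{j-1}r$ and $j\ge0$. In group $j$ we have $2rv_i-r^2\le\min\{1,2^{2-j}\}v_i^2$. By (5), each term in the group is at most $16\min\{1,2^{2-j}\}h(\sigma_j^2)$. The group thus contributes at most $16\min\{1,2^{2-j}\}P(u)$, and summing over $j$ gives (6).

By (2), for each $z$ there is $t\in\mathbb R^I$ such that

$$\Psi_I(z)=\sum_i\big[(2\langle t,c_i\rangle-\|t\|^2)z_i-\beta z_i^2\big].$$

If $t=0$, this is at most $0$. Otherwise write $t=ru$ and apply (6) to the support of $z$. This proves (i). Part (ii) follows from (6) and Jensen's inequality.

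For (iii), note that $\sum_{k\in I}E_k(\mathbf 1_T)=\|\sum_{i\in T}c_i\|^2/|T|\ge|T|\rho^2$. So each candidate in Step 1 has $\Psi_I(z)\ge|T|h(\rho^2)$. Assume $P(u)>0$, and let $(T^*,\rho^*)$ attain it.

If $\rho^*\ge\rho_0/N$, some tested $\rho$ lies in $[\rho^*/2,\rho^*]$. Its head projection gives $|T|\ge c_H^2|T^*|$, and (5) yields the claim. Otherwise $P(u)\le Nh(\rho_0^2/N)\le h(\rho_0^2)$. The threshold $\rho_0$ achieves this value, since singletons are admissible and so its $T$ is nonempty. ∎

**Lemma 4.** *Let $P^*=\max_{\|u\|=1}P(u)$. Then $\max_{u\in U_I}P(u)$ is at least $P^*/(256(1+m/q))$ for list (a), and at least $P^*/(64\cdot81)$ for list (b).*

*Proof.* Assume $P^*>0$. Let $T$ and $\rho$ attain it, and put $n=|T|$. The mean profile of every nonempty subset of $T$ has norm at least $\rho$. For list (a), put $\gamma=\sqrt{m/q}$ and $R^2=\rho^2\sqrt{mq}$.

*Case 1: at least $n/2$ nodes of $T$ have $\|c_i\|>R$.* Draw $\xi$ from the symmetrized 4-wise independent family. Then $\mathbb E\langle\xi,c_i\rangle^2=\|c_i\|^2$ and $\mathbb E\langle\xi,c_i\rangle^4\le3\|c_i\|^4$. The Paley–Zygmund inequality and symmetry give

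$$\Pr\big[\langle\xi,c_i\rangle\ge\|c_i\|/\sqrt2\big]\ge1/24 .$$

Hence some $u=\xi/\sqrt m$ has $\langle u,c_i\rangle\ge\rho/\sqrt{2\gamma}$ on at least $n/48$ nodes of $T$. By (5), $P(u)\ge P^*/(48\max\{1,4\gamma^2\})$.

*Case 2: the set $S=\{i\in T:\|c_i\|\le R\}$ has at least $n/2$ nodes.* Let $\mu$ be its mean profile, and let $w$ be the average of $q$ independent uniform profiles from $S$. Then

$$\mathbb E\langle w,\mu\rangle=\|\mu\|^2,\qquad \mathbb E\|w\|\le\big(\|\mu\|^2+R^2/q\big)^{1/2}.$$

So for some nonzero outcome, $u=w/\|w\|$ satisfies

$$\langle u,\mu\rangle\ge\frac{\|\mu\|^2}{\sqrt{\|\mu\|^2+\gamma\rho^2}}\ge\frac{\rho}{\sqrt{1+\gamma}} .$$

Lemma 3(ii) and (5) give $P(u)\ge P^*/(128(1+\gamma)^2)$. In both cases the denominator is at most $256(1+\gamma^2)$.

For list (b), let $\mu$ be the mean profile of $T$. Round $\sqrt m\,\mu/\|\mu\|$ to a nearest integer vector $w$. The error has norm at most $\sqrt m/2$, so $\|w\|_1\le2m$ and $\langle w/\|w\|,\mu\rangle\ge\rho/3$. Apply Lemma 3(ii) and (5). ∎

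*Proof of Theorem 1.* Let $x$ be the output with list (a). Lemmas 1, 3 and 4 give $A_\ell\le O(c_H^{-2})(1+2^\ell/q)\,\Phi(x)$. By Lemma 2,

$$\mathrm{OPT}\le O(c_H^{-2})\,\Phi(x)\Big(\sum_{\ell=0}^L\big(1+\sqrt{2^\ell/q}\big)\Big)^2=O(c_H^{-2})\big((L+1)^2+D/q\big)\Phi(x).$$

With list (b), the terms $2^\ell/q$ are absent. There are at most $2K$ intervals, each shorter than $2D$, which gives the projection counts. ∎

### B. Theorem 2

Theorems 2 and 3 both use constant solutions. Write $c_i=c_i^{[K]}$. Suppose $u$ is a unit vector, $\langle u,c_i\rangle\ge\rho>0$ on an admissible set $T$, and $\rho^2\le K$. Taking $x^k=(\rho^2/K)\mathbf 1_T$ for all $k$ shows that

$$\mathrm{OPT}\ge|T|\rho^4/(2K). \tag{7}$$

We also use the restricted isometry theorem for bounded orthonormal systems [15], [16, Theorem 12.31]. Evaluate $M$ orthonormal functions, each bounded by $1$, at $d$ independent samples. With probability $1-o(1)$ as $M\to\infty$, every set of at most $c_1d/\log^4M$ columns of the resulting $d\times M$ matrix has squared operator norm at most $2d$. Here $c_1>0$ is an absolute constant.

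*Construction.* Fix $0<\delta<\min\{\epsilon,1/10\}$. Given a graph on $n$ vertices, take two disjoint sets of $d=\lfloor n/2\rfloor$ vertices. Let $B\in\{\pm1\}^{d\times d}$ be the adjacency matrix between them, with $+1$ for an edge.

Let $\mathbb G$ be a binary tree of depth at most $\lceil5\log_2d\rceil$ whose leaves are the 5-subsets $J\subseteq[d]$. Leaves have features $c_J^k=\prod_{j\in J}B_{kj}$, and inner nodes have zero features. Set

$$K=d,\quad\lambda=d^2,\quad\kappa=\lfloor n^{1/2-\delta}/3\rfloor,\quad b=\binom\kappa5,\quad s=b\,(1+\lceil5\log_2d\rceil).$$

Since $\delta<1/10$, we have $b\ge d^2$ for large $n$.

*Planted case.* With probability $1-o(1)$, the matrix $B$ contains a $\kappa\times\kappa$ all-ones submatrix. The $b$ leaves formed from its columns are admissible, because their paths to the root contain at most $s$ nodes. Let $u$ be the normalized indicator of its rows. Then (7) with $\rho=\sqrt\kappa$ gives $\mathrm{OPT}\ge b\kappa^2/(2d)$.

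*Null case.* The leaf features are distinct Walsh functions evaluated at the independent rows of $B$. Split any set $T$ of leaves into groups covered by the restricted isometry theorem. With probability $1-o(1)$, for all $T$ and all unit $u$,

$$\sum_{i\in T}\langle u,c_i\rangle^2=O(d+|T|\log^4d).$$

If $|T|\le s$ and $\langle u,c_i\rangle\ge\rho>0$ on $T$, then $T$ consists of leaves, and so

$$|T|\rho^4=O(d^2+s\log^8d)=O(b\log^9d).$$

This includes directions supported on any interval. Lemma 3(i) and $h(r)\le r^2/(4\beta_\ell)$ give $A_I=O(b\log^9d/\beta_\ell)$. Since $|\mathcal D_\ell|/\beta_\ell\le4/d$, Lemma 2 gives $\mathrm{OPT}=O(b\log^{11}d/d)$.

The two cases differ by a factor $\Omega(d^{1-2\delta}/\log^{11}d)=\omega(\lambda^{1/2-\epsilon})$. Feasibility on a tree is easy to check. Thresholding the value of the returned solution would therefore detect the clique. ∎

### C. Theorem 3

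*Construction.* Let $K=d$ be the largest power of two not exceeding $\sqrt\lambda$. Set

$$\rho=(d/q)^{1/4},\qquad p_0=\Pr[\mathcal N(0,1)\ge\rho]=e^{-\Theta(\rho^2)},\qquad\eta=p_0/d^4 .$$

The range of $q$ ensures that $\log d\le\rho^2\le\sqrt d$.

Intersections of two halfspaces in $\mathbb R^d$ have VC dimension $O(d)$. By uniform convergence, a sample of $M=\Theta(d/\eta^2)$ standard Gaussian points estimates the measure of all these intersections to within $\eta$, with probability at least $1/2$. Since $\log M=O(\sqrt d)$, all the points have norm at most $2\sqrt d$ with probability $1-o(1)$. Fix $g_1,\dots,g_M$ with both properties.

Create $R=\lceil1/\eta\rceil$ nodes with profile $g_j$ for each $j$. Then $N=MR=e^{O(\rho^2)}$ and $N\ge K$. Put $n=p_0N$, so that $M\le\eta N=n/d^4$.

For a large absolute constant $C_0$, let $\mathbb M_0$ consist of all sets $S$ such that

$$(1+\theta^8)\,\big|\{i\in S:\langle v,c_i\rangle\ge\theta\}\big|\le C_0n\quad\text{for all unit }v\text{ and all }\theta\ge0. \tag{8}$$

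This family is closed under subsets, and it contains all singletons because $n\ge d^4$. For a unit vector $u$, define

$$T_u=\{i:\langle u,c_i\rangle\ge\rho\},\qquad\mathbb M_u=\mathbb M_0\cup\{T_u\}.$$

We have $|T_u|\ge n/2$. By (7), the optimum under $\mathbb M_u$ is at least $n/(4q)$.

**Lemma 5.** *Fix weights $w\in\mathbb R^N_{\ge0}$, and let $u$ be uniform on the sphere. The event $\mathcal B=\{w(T_u)>\max_{S\in\mathbb M_0}w(S)\}$ has probability less than $p=N^{-2q}$.*

*Proof.* Suppose that $\Pr[\mathcal B]\ge p$. Let $\zeta_j=\Pr[\langle u,g_j\rangle\ge\rho\mid\mathcal B]$. Let $S$ contain the $\lceil R\zeta_j\rceil$ heaviest copies of each $g_j$. Then

$$w(S)\ge\mathbb E[w(T_u)\mid\mathcal B]>\max_{S'\in\mathbb M_0}w(S').$$

We obtain a contradiction by verifying (8) for $S$.

Only $\theta\le2\sqrt d$ matters. With $g$ a standard Gaussian vector, the count in (8) is at most

$$M+\eta N+N\,\mathbb E_u\big[\Pr\nolimits_g[\langle u,g\rangle\ge\rho,\ \langle v,g\rangle\ge\theta]\ \big|\ \mathcal B\big].$$

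After multiplication by $1+\theta^8\le257d^4$, the first two terms are $O(n)$.

For the third term, write $\langle v,g\rangle=\langle u,v\rangle\langle u,g\rangle+Z$. Here $Z$ is a centered Gaussian of variance at most $1$, independent of $\langle u,g\rangle$. A standard Gaussian conditioned to exceed $\rho\ge1$ has eighth moment $O(\rho^8)$. By Markov's inequality, $1+\theta^8$ times the third term is therefore at most

$$O(n)\big(1+\rho^8\,\mathbb E[\langle u,v\rangle^8\mid\mathcal B]\big).$$

Concentration on the sphere gives $\Pr[|\langle u,v\rangle|\ge\tau\mid\mathcal B]\le\min\{1,2e^{-d\tau^2/2}/p\}$. Moreover, $\log(2/p)=O(q\rho^2)=O(d/\rho^2)$. Integrating the tail bound gives

$$\mathbb E[\langle u,v\rangle^8\mid\mathcal B]=O\big((\log(2/p)/d)^4\big)=O(\rho^{-8}).$$

None of the implied constants depends on $C_0$. Thus (8) holds once $C_0$ is large enough. ∎

The next lemma avoids the logarithmic loss of Lemma 2 on this instance.

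**Lemma 6.** *Every $x$ that is feasible for $\mathbb M_0$ has $\Phi(x)=O(n/d)$.*

*Proof.* Choose $t_k$ attaining (2) at $x^k$. For a dyadic interval $I$, put $t_I=(t_k)_{k\in I}$ and $r_I=\|t_I\|$. By (3) and Cauchy–Schwarz,

$$\sum_kE_k(x^k)\le\sum_IY_I\|a_I\|,\qquad\text{where}\quad Y_I^2=\sum_{i\in\mathrm{supp}(a_I)}\big(2\langle t_I,c_i^I\rangle-r_I^2\big)_+^2 .$$

If $r_I>0$, write $v_i=\langle t_I,c_i^I\rangle/r_I$. Each summand is at most $4r_I^2v_i^2\,\mathbf 1\{v_i\ge r_I/2\}$. Integrating the tail bound (8) gives

$$Y_I^2=O\big(n\,r_I^2(1+r_I^2)^{-3}\big). \tag{9}$$

This also holds when $r_I=0$.

Say that $I$ has *class* $e\ge0$ if $2^e\le1+r_I^2<2^{e+1}$. The maximal intervals of a given class are disjoint. Let $\mathcal G_{e,j}$ consist of the class-$e$ intervals that lie $j$ levels below the maximal class-$e$ interval $J$ containing them.

The members of $\mathcal G_{e,j}$ are disjoint. Those inside one $J$ have length $2^{-j}|J|$ and satisfy $\sum r_I^2\le r_J^2<2^{e+1}$. Hence (9) gives

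$$\Big\|\sum_{I\in\mathcal G_{e,j}}Y_I\mathbf 1_I\Big\|^2=\sum_{I\in\mathcal G_{e,j}}|I|\,Y_I^2=O(nd\,2^{-j-2e}).$$

Summing the norms over $e$ and $j$ yields $\|\sum_IY_I\mathbf 1_I\|=O(\sqrt{nd})$.

Let $\Delta^*_k$ be the largest average of the increments $\Delta$ over a dyadic interval containing $k$. Doob's maximal inequality gives $\|\Delta^*\|\le2\|\Delta\|\le2\sqrt{Q(x)}/d$. By (4), $\|a_I\|\le2\sum_{k\in I}\Delta_k^*$ for $I\ne[K]$. Therefore

$$\sum_{I\ne[K]}Y_I\|a_I\|\le2\Big\langle\Delta^*,\sum_IY_I\mathbf 1_I\Big\rangle=O\big(\sqrt{nQ(x)/d}\big).$$

The term $I=[K]$ obeys the same bound, since $Y_{[K]}^2=O(n)$ and $d\|a_{[K]}\|^2\le2Q(x)$. Thus $\Phi(x)\le O(\sqrt{nQ(x)/d})-Q(x)=O(n/d)$. ∎

*Proof of Theorem 3.* Fix an exact oracle for $\mathbb M_0$. Let the oracle for $\mathbb M_u$ give the same answer unless $T_u$ is strictly better.

Fix the algorithm's random bits and run it on $\mathbb M_0$. Apply Lemma 5 to the entrywise squares of its at most $N^q$ queries, and to the indicators of its $K$ output supports. With probability at least $1-2/N$ over $u$, none of these events occurs. The run on $\mathbb M_u$ is then identical to the run on $\mathbb M_0$.

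In that case, any output support contained in $T_u$ also lies in a member of $\mathbb M_0$, because the event for its indicator did not occur. So the output is either infeasible for $\mathbb M_u$ or feasible for $\mathbb M_0$. In the latter case its value is $O(n/d)$ by Lemma 6, whereas the optimum is at least $n/(4q)$.

Averaging over the random bits, there is a $u$ for which the algorithm attains ratio $c_0\sqrt\lambda/q$ with probability at most $2/N$. ∎

### D. Proposition 1

By [4, Theorem 1], under Almost-ETH no polynomial-time algorithm distinguishes $n$-vertex graphs containing an $r$-clique from those in which every $r$-vertex subgraph has density at most $2^{-\sqrt{\log_2 n}}$. We may assume that $r$ exceeds any given constant, since bounded $r$ can be handled by enumeration.

Create a node for each ordered pair of adjacent vertices. For $k=1,2$, the forest $\mathbb G^k$ has its own center. For every vertex $v$, it has its own path of $r$ further nodes hanging from that center. The tip of this path is adjacent to all pairs whose $k$th entry is $v$. The center and paths of each forest are isolated nodes in the other. Set $s=2r^2$ and all features to $1$.

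Now $E_k(z)=\sum_iz_i$, so $\Phi$ is a sum over nodes. A node contributes at most $1$. If it is active at only one time, it contributes at most $1/(2+4\lambda)$.

If there is an $r$-clique, its $r(r-1)$ ordered pairs are admissible in both forests. Hence $\mathrm{OPT}\ge r(r-1)$.

Otherwise, let $S_k$ be connected in $\mathbb G^k$ with $|S_k|\le s$. Pairs with different $k$th entries can be joined only through their entire paths. So the pairs in $S_k$ have at most $2r$ distinct $k$th entries. The pairs in $S_1\cap S_2$ are then edges among at most $4r$ vertices, and by averaging there are $o(r^2)$ of them. If $S_1\cap S_2$ contains a node that is not a pair, one of the two sets is a singleton. Therefore

$$\mathrm{OPT}\le\frac{2r^2}{1+2\lambda}+o(r^2)+1.$$

The ratio between the two cases tends to $\lambda+1/2>\lambda$. ∎
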